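# On the monotonicity of the norm of minimizers of regularized quadratic functions in rational and block Krylov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimizers of a regularized quadratic function over expanding Krylov spaces are known to grow in Euclidean norm. We show that the norm cannot decrease under any enlargement of a possibly deflated rational Krylov space whose poles avoid the spectrum and an explicit disc, and that this disc is optimal. Conversely, up to decoupled directions, only rational Krylov spaces (allowing deflation and poles at eigenvalues) can have this property for all regularization weights. For general nested subspaces that contain a Krylov space, such as block Krylov spaces, the norm may decrease, and we bound the decrease with the best possible constant.

**Keywords** regularized quadratic functions · monotonicity · rational Krylov subspaces · block Krylov subspaces

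**Mathematics Subject Classification** 90C20 · 90C26 · 65F10

## 1 Introduction

Let $H$ be a real symmetric matrix, possibly indefinite, with eigenvalues in $[a,b]$, and let $g\neq0$, $\sigma>0$ and $p>2$. We study subspace approximations to the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ Q(x):=\tfrac12x^THx+g^Tx+\tfrac1p\sigma\|x\|^p, \tag{1.1}$$

in which the norm is Euclidean. For a subspace $S$, let $P_S$ be the orthogonal projector onto $S$ and $H_S=P_SH|_S$. A vector $x_S\in S$ minimizes $Q$ globally over $S$ if and only if

$$(H_S+\mu_SI)x_S=-P_Sg\quad\text{and}\quad H_S+\mu_SI\succeq0,\quad\text{where }\mu_S=\sigma\|x_S\|^{p-2} \tag{1.2}$$

[9, Thm. 2]. All such minimizers share one norm, and hence one multiplier $\mu_S$ [5, §1]. Comparing norms is therefore the same as comparing multipliers. We write $\mu_*$ for the multiplier when $S=\mathbb R^n$.

Cartis, Gould and Lange [5, Thm. 1] proved that the multipliers are nondecreasing along the Krylov spaces

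$$\mathscr K_k(H,g)=\operatorname{span}\{g,Hg,\dots,H^{k-1}g\}.$$

Each multiplier is then a lower bound for the next, which helps in solving the successive secular equations. Their result follows those of Steihaug [14] for conjugate gradients and of Lukšan, Matonoha and Vlček [13] for the trust-region subproblem. Frommer [8] gives related results for Stieltjes matrix functions.

All of this work concerns polynomial Krylov spaces. Problem (1.1) is also solved in rational Krylov spaces [2], in extended Krylov spaces [1], and in block Krylov spaces, which can handle the "hard case" where $H+\mu_*I$ is singular [4]. Rational Gauss rules are known to bound matrix functionals [12], but we know of no earlier analysis of multiplier monotonicity in these spaces.

Here we ask when $R\subseteq S$ implies $\mu_R\le\mu_S$. If $R$ is a rational Krylov space and $S$ is arbitrary, Theorem 1 gives sharp conditions on the poles for this inequality and for its reverse. Theorem 2 deduces the inequality whenever the poles avoid the eigenvalues of $H$ and the open disc with diameter $[-\mu_*,b]$. The theorem of [5] is the case with no finite poles, no deflation and $S$ a Krylov space. Corollary 1 identifies exactly when an extended Krylov step, built on a positive definite shift of $H$, reduces the norm. Theorem 3 shows that rational Krylov structure is essentially necessary for monotonicity under all enlargements and weights. Theorem 4 gives a sharp bound on the loss of monotonicity for any pair $\mathscr K_k(H,g)\subseteq R\subseteq S$.

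Section 2 contains the lemmas and theorems. Section 3 discusses their consequences and limitations.

## 2 The main results

We need five lemmas. Call $\mu$ *admissible* for a nonzero subspace $S$ if $H_S+\mu I\succ0$. Such a $\mu$ is also admissible for every subspace of $S$, and every $\mu>\mu_S$ is admissible for $S$. For admissible $\mu$, put

$$y_S(\mu)=-(H_S+\mu I)^{-1}P_Sg,\qquad r_S(\mu)=(H+\mu I)y_S(\mu)+g,\qquad \psi_S(\mu)=\|y_S(\mu)\|^2,$$

so that $r_S(\mu)\perp S$. Let $t(\mu)=(\mu/\sigma)^{2/(p-2)}$. The first lemma is the standard monotonicity of the secular equation, in a form that allows for the hard case.

**Lemma 1** If $\mu\ge0$ is admissible for $S$, then $\mu_S-\mu$ has the same sign as $\psi_S(\mu)-t(\mu)$. Consequently, if $R\subseteq S$ and $\mu_R$ is admissible for $S$, then $\mu_S-\mu_R$ has the same sign as $\psi_S(\mu_R)-\psi_R(\mu_R)$. If $\mu_R$ is not admissible for $S$, then $\mu_R\le\mu_S$.

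*Proof.* If $\mu>\mu_S$, then $y_S(\mu)=(H_S+\mu I)^{-1}(H_S+\mu_SI)x_S$, so $\psi_S(\mu)\le\|x_S\|^2=t(\mu_S)<t(\mu)$. If $\mu\le\mu_S$, then $\mu_S$ is admissible and $\psi_S(\mu)\ge\psi_S(\mu_S)=t(\mu_S)\ge t(\mu)$, with equality throughout exactly when $\mu=\mu_S$. The second claim follows since $t(\mu_R)=\psi_R(\mu_R)$. The third holds because every $\mu>\mu_S$ is admissible. □

In particular, if $P_Sg\ne0$, each positive admissible $\mu$ equals $\mu_S$ for exactly one weight, namely

$$\sigma=\mu\,\psi_S(\mu)^{-(p-2)/2}. \tag{2.1}$$

This weight is a continuous, increasing and unbounded function of $\mu$.

The second lemma expresses the change in norm through the derivative of the residual with respect to $\mu$.

**Lemma 2** Let $R\subseteq S$, let $\mu$ be admissible for $S$, and put $A=H+\mu I$ and $z=y_S(\mu)-y_R(\mu)$. Then $z=-(H_S+\mu I)^{-1}P_Sr_R(\mu)$, $Az\perp R$, and

$$\psi_S(\mu)-\psi_R(\mu)=\|z\|^2+2z^Tr_R'(\mu). \tag{2.2}$$

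If $r_R'(\mu)=-\tau r_R(\mu)$ for a scalar $\tau$, then

$$\psi_S(\mu)-\psi_R(\mu)=\|z\|^2+2\tau z^TAz. \tag{2.3}$$

*Proof.* We have $Az=r_S-r_R$, with $r_S\perp S$ and $r_R\perp R$. This gives the first two claims, and also $z^TAz=-z^Tr_R$. Differentiation gives $r_R'=y_R+Ay_R'$ with $y_R'\in R$, so $z^Ty_R=z^Tr_R'$. Now expand $\|y_R+z\|^2$. □

We call $R$ a *rational Krylov space of order* $k\ge0$ if

$$R=U+\mathscr K_k(H,u)\quad\text{and}\quad g-q(H)u\in U, \tag{2.4}$$

where $U$ is an invariant subspace of $H$, $q$ is a nonzero real polynomial of degree $d\le k$, and $\mathscr K_0=\{0\}$. The zeros $\xi_1,\dots,\xi_d\in\mathbb C$ of $q$ are the *poles*. Replacing $u$ by its projection onto $U^\perp$, we always take $u\perp U$.

If no pole is an eigenvalue, then $R=U+q(H)^{-1}\mathscr K_k(H,g)$. This is the usual rational Krylov space, deflated by $U$. The choice $q=1$, $U=\{0\}$ gives $\mathscr K_k(H,g)$.

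The next lemma is the known residual formula for such spaces; see [7, 10]. We include a proof that covers (2.4).

**Lemma 3** Let $R$ satisfy (2.4) and let $\mu$ be admissible for $R$. If $\mathscr K_{k+1}(H,u)=\mathscr K_k(H,u)$, then $r_R(\mu)=0$. Otherwise, let $\theta_1,\dots,\theta_k$ be the eigenvalues of the compression of $H$ to $\mathscr K_k(H,u)$, let $\chi(\lambda)=\prod_i(\lambda-\theta_i)$, and let $v=\chi(H)u$. Then $v\neq0$ and

$$r_R(\mu)=\frac{q(-\mu)}{\chi(-\mu)}\,v .$$

Unless $-\mu$ is a pole, it follows that $r_R'(\mu)=-\tau r_R(\mu)$, where

$$\tau=\sum_{i=1}^k\frac1{\mu+\theta_i}-\sum_{j=1}^d\frac1{\mu+\xi_j}. \tag{2.5}$$

*Proof.* Write $K=\mathscr K_k(H,u)$. The system defining $y_R$ splits over $U\oplus K$, and its $U$-part leaves no residual. Thus

$$r_R(\mu)=[(H+\mu I)\pi(H)+q(H)]u$$

for a polynomial $\pi$ of degree less than $k$, and this vector lies in $\mathscr K_{k+1}(H,u)\cap K^\perp$.

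In the first case that space is zero. In the second, $u,\dots,H^ku$ are independent, and the space is spanned by $v$ because $P_Kv=\chi(H_K)u=0$. Hence $(\lambda+\mu)\pi(\lambda)+q(\lambda)=\rho\chi(\lambda)$ for a scalar $\rho$, and setting $\lambda=-\mu$ determines $\rho$. Logarithmic differentiation gives (2.5). □

The poles will enter our conditions through the real number

$$\Phi(\mu,\lambda)=\sum_{j=1}^d\frac{\mu+\lambda}{\mu+\xi_j}.$$

**Lemma 4** In Lemma 2, let $R$ be a rational Krylov space of order $k$. If $-\mu$ is a pole, then $\psi_S(\mu)=\psi_R(\mu)$. Otherwise

$$\psi_S(\mu)-\psi_R(\mu)\ \ge\ \frac{2k+1-2\Phi(\mu,b)}{\mu+b}\,z^TAz, \tag{2.6}$$

and, if $\mu+a>0$, the reverse inequality holds with $a$ in place of $b$.

*Proof.* If $r_R(\mu)=0$, as happens at a pole, then $z=0$ and the claims are trivial. Otherwise (2.3) holds with $\tau$ given by (2.5). Now use $\|z\|^2\ge z^TAz/(\mu+b)$ and $0<\mu+\theta_i\le\mu+b$. When $\mu+a>0$, the opposite bounds hold with $a$. □

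The last lemma is a converse to Lemma 3. Its proof uses Stewart's reduction of a Krylov decomposition to Lanczos form [15]; see also [3]. We say that $R$ is *of Krylov type* if $R=R_0\oplus N$, where $R_0$ is a rational Krylov space and $N$ is orthogonal to $R_0$, $HR_0$ and $g$. The part $N$ is decoupled, in that it contributes nothing to $y_R(\mu)$.

**Lemma 5** If the residuals $r_R(\mu)$, for all admissible $\mu$, are multiples of one vector, then $R$ is of Krylov type.

*Proof.* Let $R_0$ be the span of the vectors $y_R(\mu)$. Let $v\perp R$ be a unit vector spanning the residuals, or $v=0$ if they all vanish.

As $\mu\to\infty$, we have $\mu y_R(\mu)\to-P_Rg$ and $r_R(\mu)\to g-P_Rg$. Hence $g\in R_0+\operatorname{span}\{v\}$. Since $Hy_R=r_R-g-\mu y_R$, this space also contains $HR_0$. Thus $N=R\cap R_0^\perp$ has the required orthogonality, and it remains to show that $R_0$ satisfies (2.4).

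If $v=0$, take $U=R_0$, $k=0$, $u=0$ and $q=1$. Otherwise put $c=P_{R_0}Hv$, so that

$$Hx=H_{R_0}x+(c^Tx)v\quad\text{for }x\in R_0.$$

Let $L$ be the smallest $H_{R_0}$-invariant subspace containing $c$, and let $k=\dim L$. Then $U=R_0\cap L^\perp$ is invariant under $H$.

Let $w_1,\dots,w_k$ be the Lanczos basis of $L$ generated by $H_{R_0}$ and $c$, and put $w_0=v$ and $w_{k+1}=0$. For $1\le i\le k$, the vector $Hw_i$ is a combination of $w_{i-1},w_i,w_{i+1}$ with a nonzero coefficient on $w_{i-1}$. So $u=w_k$ satisfies

$$\mathscr K_k(H,u)=L\quad\text{and}\quad\mathscr K_{k+1}(H,u)=L+\operatorname{span}\{v\}.$$

Therefore $g-q(H)u\in U$ for some $q$ of degree at most $k$. Finally $q\ne0$, since $g\in U$ would make every residual vanish. □

We can now compare a rational Krylov space with any space that contains it.

**Theorem 1** Let $R\neq\{0\}$ be a rational Krylov space of order $k$, and let $S\supseteq R$ be any subspace.

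(i) If $-\mu_R$ is a pole or $\Phi(\mu_R,b)\le k+\frac12$, then $\mu_R\le\mu_S$ and $\|x_R\|\le\|x_S\|$.

(ii) Suppose that $\mu_R+a>0$. If $-\mu_R$ is a pole or $\Phi(\mu_R,a)\ge k+\frac12$, then $\mu_R\ge\mu_S$ and $\|x_R\|\ge\|x_S\|$.

(iii) Both thresholds are sharp for every choice of poles. Fix $p>2$, $k\ge1$, a real polynomial $q$ of degree at most $k$, and numbers $\mu>0$ and $\lambda>-\mu$ with $q(-\mu)\neq0$. If $\Phi(\mu,\lambda)>k+\frac12$, there is an instance with $b=\lambda$ and $\mu_R=\mu>\mu_*$. If $\Phi(\mu,\lambda)<k+\frac12$, there is one with $a=\lambda$ and $\mu_R=\mu<\mu_*$.

*Proof.* In (i), Lemma 1 lets us assume that $\mu_R$ is admissible for $S$. In (ii) it is admissible by hypothesis. In both cases Lemma 4 gives the sign of $\psi_S(\mu_R)-\psi_R(\mu_R)$, and Lemma 1 completes the argument.

For (iii), take $[a,b]=[\lambda-\epsilon,\lambda]$ in the first case and $[a,b]=[\lambda,\lambda+\epsilon]$ in the second. Choose $\epsilon>0$ so small that $\mu+a>0$, that $q$ has no zero in $(a,b)$, and that $2k+1-2\Phi(\mu,\cdot)$ has no zero in $[a,b]$.

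Let $H$ be diagonal of order $n=k+1$ with distinct entries in $(a,b)$. Put $u=(1,\dots,1)^T$, $g=q(H)u$, $R=\mathscr K_k(H,u)$ and $S=\mathbb R^n$. Lemmas 2 and 3 give $z\ne0$. By Lemma 4, $\psi_S(\mu)-\psi_R(\mu)$ is negative in the first case and positive in the second. Since $u^Tg\neq0$, we may use (2.1) to choose $\sigma$ with $\mu_R=\mu$. Now apply Lemma 1. □

This leads to a condition that involves neither $k$ nor $\mu_R$.

**Theorem 2** Let $D\subset\mathbb C$ be the open disc with diameter $[-\mu_*,b]$. Let $R\ne\{0\}$ be a rational Krylov space none of whose poles lies in $D$ or is an eigenvalue of $H$. Then

$$\mu_R\le\mu_S\quad\text{and}\quad\|x_R\|\le\|x_S\|\qquad\text{for every subspace }S\supseteq R.$$

In particular, the multipliers along any nested sequence of such spaces are nondecreasing and at most $\mu_*$.

No point can be removed from $D$. Given $\mu_*>0$, $b>-\mu_*$ and $\xi\in D$, there is an instance with these values in which every pole is $\xi$ or $\bar\xi$, no pole is an eigenvalue, and $\mu_R>\mu_*$.

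*Proof.* Since $g\neq0$, (1.2) gives $\mu_*+b>0$. If $\mu+b>0$ and $\xi\ne-\mu$, then

$$\operatorname{Re}\frac{\mu+b}{\mu+\xi}\le1\iff\Big|\xi-\frac{b-\mu}2\Big|\ge\frac{b+\mu}2. \tag{2.7}$$

For $-b<\mu\le\mu_*$, the open disc with diameter $[-\mu,b]$ lies in $D$. As $\Phi(-b,b)=0$ whenever it is defined, we obtain

$$\Phi(\mu,b)\le d\le k\qquad\text{if }-b\le\mu\le\mu_*\text{ and }-\mu\text{ is not a pole}. \tag{2.8}$$

We claim that $\mu_R\le\mu_*$. If $-\mu_*$ is a pole, it is not an eigenvalue, so $\mu_*$ is admissible for $\mathbb R^n$. Lemma 4 then gives $\psi_R(\mu_*)=t(\mu_*)$, whence $\mu_R=\mu_*$.

If $-\mu_*$ is not a pole, suppose that $\mu_R>\mu_*$. By (2.8) and continuity, $\Phi(\mu,b)<k+\frac12$ for some $\mu\in(\mu_*,\mu_R)$. Then (2.6) gives $\psi_R(\mu)\le\psi_{\mathbb R^n}(\mu)$, whereas Lemma 1 gives $\psi_{\mathbb R^n}(\mu)<t(\mu)<\psi_R(\mu)$. This contradiction proves the claim.

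Since also $\mu_R\ge-b$ by (1.2), the first assertion follows from (2.8) and Theorem 1(i).

For the last assertion, let $\mu$ be the prescribed value of $\mu_*$, and take $q(\lambda)=[(\lambda-\xi)(\lambda-\bar\xi)]^{k/2}$ with $k$ even. By (2.7), $\Phi(\mu,b)>k+\frac12$ for large $k$. The construction for Theorem 1(iii) then gives $\psi_{\mathbb R^n}(\mu)<\psi_R(\mu)$. Choose $\sigma$ by (2.1) so that $\mu_*=\mu$. Then $\psi_R(\mu)>t(\mu)$, and so $\mu_R>\mu_*$. □

For extended Krylov spaces we can say exactly when the norm falls. Let $m=\dim\mathscr K_n(H,g)$.

**Corollary 1** Let $s\ge0$, $C=H+sI\succ0$ and $1\le d\le k<m$. Let

$$R=\operatorname{span}\{C^{-d}g,C^{-d+1}g,\dots,C^{k-d-1}g\},$$

and obtain $S$ by appending either $C^{k-d}g$ or $C^{-d-1}g$. List the eigenvalues of $C_R$ and $C_S$ together as $\eta_1,\dots,\eta_{2k+1}$, and let $\nu$ be the unique positive root of

$$\sum_{i=1}^{2k+1}\frac{\nu}{\nu+\eta_i}=2d.$$

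Then $\|x_S\|<\|x_R\|$ if and only if $s<\mu_R<s+\nu$. This happens for a nonempty open interval of weights $\sigma$.

*Proof.* The sum increases strictly from $0$ to $2k+1>2d$, so $\nu$ is well defined. The space $R$ satisfies (2.4) with $U=\{0\}$, $u=C^{-d}g$ and $q(\lambda)=(\lambda+s)^d$. If $\mu_R\le s$, then either $-\mu_R$ is a pole or $\Phi(\mu_R,b)\le0$, and Theorem 1(i) applies.

Now let $\mu=\mu_R>s$, so that $A\succ0$. The space $S$ contains $v$ or $C^{-1}v$, with $v$ as in Lemma 3. Hence $P_Sv\neq0$ and $z\ne0$, and $S$ is the $A$-orthogonal sum of $R$ and $\operatorname{span}\{z\}$. The trace of $(H_S+\mu I)^{-1}$ is the sum of the squared norms of any $A$-orthonormal basis of $S$, so

$$\frac{\|z\|^2}{z^TAz}=\operatorname{tr}(H_S+\mu I)^{-1}-\operatorname{tr}(H_R+\mu I)^{-1}.$$

By (2.3) and (2.5),

$$\frac{\psi_S(\mu)-\psi_R(\mu)}{z^TAz}=\sum_{i=1}^{2k+1}\frac1{\mu-s+\eta_i}-\frac{2d}{\mu-s},$$

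which is negative exactly when $\mu-s<\nu$. Lemma 1 gives the equivalence. The last claim follows from (2.1), since $g^Tu>0$. □

We turn to the converse of Theorem 1(i).

**Theorem 3** Let $R$ be any subspace of dimension $\ell$, where $1\le\ell<n$.

(i) Suppose that $A=H+\mu_RI\succ0$, and put $r=r_R(\mu_R)$ and $r'=r_R'(\mu_R)$. Then $\|x_R\|\le\|x_S\|$ for all $S\supseteq R$ if and only if either $r=0$, or $r'=-\tau r$ for a scalar $\tau$ such that

$$\|z\|^2+2\tau z^TAz\ge0\quad\text{whenever }Az\perp R. \tag{2.9}$$

(ii) Suppose that $R$ is not of Krylov type. Then $H+\mu_RI\succ0$ for all large $\sigma$, and for all $\sigma$ if $H\succeq0$. For all but at most $2\ell-2$ of the weights with $H+\mu_RI\succ0$, there is a subspace $S\supset R$ of dimension $\ell+1$ with $\|x_S\|<\|x_R\|$.

*Proof.* Sufficiency in (i) follows from Lemmas 1 and 2. For necessity, let $Z=\{w:Aw\perp R\}$. Since $\mathbb R^n=R\oplus Z$, no nonzero vector orthogonal to $R$ is also orthogonal to $Z$. Both $r$ and $r'$ are orthogonal to $R$. If $0\ne w\in Z$ and $S=R+\operatorname{span}\{w\}$, the vector in Lemma 2 is

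$$z=-\frac{r^Tw}{w^TAw}\,w .$$

Suppose first that $r$ and $r'$ are independent. Choose $w_0,w_1\in Z$ with $r^Tw_0=0$ and $r'^Tw_0=r^Tw_1=1$. For $w=w_0+\epsilon w_1$, the right side of (2.2) is $-2\epsilon/(w_0^TAw_0)+O(\epsilon^2)$. This is negative for small $\epsilon>0$.

Suppose instead that $r\ne0$ and $r'=-\tau r$, but (2.9) fails. The vectors violating (2.9) form a nonempty open subset of $Z$, so one of them, $w$, has $r^Tw\ne0$. For this $w$, (2.3) is negative. In both cases Lemma 1 gives $\mu_S<\mu_R$, with $\dim S=\ell+1$.

In (ii), Lemma 5 shows that the residuals are not all multiples of one vector. In particular $P_Rg\neq0$, so $\mu_R>0$, and $\mu_R\to\infty$ as $\sigma\to\infty$ by (2.1). This proves the first claim.

Since $r_R=(I-P_R)(g+Hy_R)$, the entries of

$$f(\mu)=\det(H_R+\mu I)\,r_R(\mu)$$

are polynomials of degree at most $\ell$. Each $f_if_j'-f_jf_i'$ has degree at most $2\ell-2$. If all of these vanished identically, the ratios of the nonzero entries of $f$ would be constant, and the residuals would be multiples of one vector. Hence $r_R(\mu)$ and $r_R'(\mu)$ are independent for all but at most $2\ell-2$ admissible $\mu$. By (2.1), each exceptional $\mu$ equals $\mu_R$ for at most one weight. The construction in (i) applies to all remaining weights with $H+\mu_RI\succ0$. □

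Our final theorem limits the decrease between arbitrary nested subspaces that contain a Krylov space.

**Theorem 4** Let $k\geq1$ and $K=\mathscr K_k(H,g)\subseteq R\subseteq S$. Suppose that $\|x_R\|>\|x_S\|$, and let $\kappa$ be the condition number of the positive definite operator $H_S+\mu_RI$. Then

$$\|x_R\|^2-\|x_S\|^2\le\delta_k(\kappa)\,\big(\|x_S\|^2-\|x_K\|^2\big),\qquad \delta_k(\kappa)=\frac{(\kappa-1)^2}{4(2k+1)(2k+\kappa)}. \tag{2.10}$$

The constant is sharp. For every $p>2$, $k\ge1$ and $\kappa_0>1$, there is a sequence of instances along which $\kappa\to\kappa_0$ and the ratio of the two sides of (2.10) tends to one. In these instances $R$ and $S$ are the block Krylov spaces $\mathscr K_j(H,g)+\mathscr K_j(H,u)$ with $j=k$ and $j=k+1$, for a suitable $u$.

*Proof.* Replacing $H$ by $H_S$ changes neither $K$ nor the three subproblems, so we may take $S$ to be the whole space. Theorem 1(i) gives $\mu_K\le\mu_S<\mu_R$.

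The space $K$ is not invariant. Otherwise $r_K=0$, so $\psi_R=\psi_K=\psi_S$ at $\mu_R$, contrary to Lemma 1. Thus the second case of Lemma 3 applies to $K$, with $q=1$ and $u=g$. We use its notation, and put $\Pi(\mu)=\prod_i(\mu+\theta_i)^2$.

*Step 1: comparison at a fixed shift.* At $\mu=\mu_R$, let

$$A=H+\mu I,\qquad B=I+2\tau A,\qquad z=y_R-y_K,\qquad e=y_S-y_K.$$

By (2.3), $\psi_R-\psi_K=z^TBz$ and $\psi_S-\psi_K=e^TBe$. Let $\alpha\le\beta$ be the extreme eigenvalues of $A$. Then $\omega_1A\preceq B\preceq\omega_2A$, where $\omega_1=2\tau+1/\beta$ and $\omega_2=2\tau+1/\alpha$. Since $\tau\ge k/\beta$,

$$\frac{\omega_2}{\omega_1}\le\frac{2k+\kappa}{2k+1},\qquad\text{and so}\qquad\frac{(\omega_1+\omega_2)^2}{4\omega_1\omega_2}\le1+\delta_k(\kappa).$$

The Kantorovich inequality [11, §7.4] states that

$$(x^TWx)(x^TW^{-1}x)\le\frac{(\omega_1+\omega_2)^2}{4\omega_1\omega_2}\|x\|^4\quad\text{if }0\prec\omega_1I\preceq W\preceq\omega_2I.$$

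Apply it with $W=A^{-1/2}BA^{-1/2}$ and $x=A^{1/2}z$. As $A(e-z)\perp R$, we have $z^TAz=z^TAe$. The Cauchy–Schwarz inequality then gives

$$(z^TBz)(z^TAz)^2\le(z^TBz)(z^TAB^{-1}Az)(e^TBe)\le(1+\delta_k(\kappa))(z^TAz)^2(e^TBe).$$

Therefore

$$\psi_R(\mu_R)-\psi_K(\mu_R)\le(1+\delta_k(\kappa))\big(\psi_S(\mu_R)-\psi_K(\mu_R)\big). \tag{2.11}$$

*Step 2: changing the shift.* For $\mu>\mu_S$, Lemmas 2 and 3 give

$$E(\mu):=\Pi(\mu)\big(\psi_S(\mu)-\psi_K(\mu)\big)=v^T(H+\mu I)^{-2}v+2\,v^T(H+\mu I)^{-1}v\sum_{i=1}^k\frac1{\mu+\theta_i}.$$

This is a decreasing function of $\mu$. Let $\gamma=(p-2)/2$, let $t_K\le t_S<t_R$ be the squared norms of the three minimizers, and define

$$h(t)=\Pi(\sigma t^\gamma)\big(t-\psi_K(\sigma t^\gamma)\big),\qquad t\ge t_K.$$

To see that $h$ is defined at $t_K$, let $g_i$ be the components of $g$ in an orthonormal eigenbasis of $H_K$. They are nonzero because $g$ generates $K$. So (1.2) forces $\theta_i+\mu_K>0$ for all $i$, and $t_K>0$.

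Multiplying (2.11) by $\Pi(\mu_R)$ gives $h(t_R)\le(1+\delta_k(\kappa))E(\mu_R)$. For $\mu_S<\mu\le\mu_R$, Lemma 1 gives $E(\mu_R)\le E(\mu)\le h(t(\mu))$. Letting $\mu\downarrow\mu_S$, we find

$$h(t_R)\le(1+\delta_k(\kappa))\,h(t_S). \tag{2.12}$$

*Step 3: returning to the norms.* Put $f_i(t)=\theta_i+\sigma t^\gamma$, which is positive and increasing for $t\ge t_K$. The positive numbers $\zeta_i=g_i^2/(t_Kf_i(t_K)^2)$ sum to one, and

$$\frac{h(t)}{t-t_K}=\sum_{i=1}^k\zeta_i\,\frac{tf_i(t)^2-t_Kf_i(t_K)^2}{t-t_K}\prod_{j\ne i}f_j(t)^2 .$$

Each $tf_i^2$ is increasing. It is also convex, since

$$(tf_i^2)''=2t(f_i')^2+2\sigma\gamma(\gamma+1)t^{\gamma-1}f_i>0.$$

Thus $h(t)/(t-t_K)$ is positive and nondecreasing for $t>t_K$. As $h(t_K)=0<h(t_R)$, (2.12) implies that $t_S>t_K$. Hence

$$\frac{t_R-t_K}{t_S-t_K}\le\frac{h(t_R)}{h(t_S)}\le1+\delta_k(\kappa),$$

which is (2.10).

*Step 4: sharpness.* Define

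$$G=\operatorname{diag}(1,\kappa_0),\qquad F=I+\frac{2k}{\kappa_0}G,\qquad w=(1,\kappa_0^{-1/2})^T,\qquad c=G^2F^{-1}w.$$

Let $J$ be the $k\times k$ matrix with ones next to the diagonal and zeros elsewhere, and let $e_i$ denote coordinate vectors. For small $\epsilon>0$, take

$$H=\begin{pmatrix}\kappa_0I+\epsilon J&\epsilon e_kc^T\\ \epsilon ce_k^T&G\end{pmatrix}\succ0,\qquad g=e_1.$$

Then $K=\operatorname{span}\{e_1,\dots,e_k\}$. Let $R=K+\operatorname{span}\{(0,w)\}$ and $S=\mathbb R^{k+2}$.

As $\sigma\to0$, the three multipliers tend to zero. So $(t_R-t_K)/(t_S-t_K)$ tends to $z^TBz/e^TBe$, with the quantities of Step 1 now evaluated at $\mu=0$. By Lemma 3, $r_K(0)=\rho\,(0,c)$ with $\rho\neq0$. As $\epsilon\to0$, we have $\tau\to k/\kappa_0$, and Lemma 2 gives

$$z/\rho\to-\Big(0,\frac{w^Tc}{w^TGw}w\Big),\qquad e/\rho\to-(0,G^{-1}c).$$

With $\omega_1=(2k+1)/\kappa_0$ and $\omega_2=(2k+\kappa_0)/\kappa_0$, we compute

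$$w^TGw=2,\qquad w^TFw=\omega_1+\omega_2,\qquad w^Tc=c^TG^{-1}FG^{-1}c=\frac1{\omega_1}+\frac1{\omega_2}.$$

The ratio therefore tends to $(\omega_1+\omega_2)^2/(4\omega_1\omega_2)=1+\delta_k(\kappa_0)>1$, while $\kappa\to\kappa_0$.

It remains to find $u$. Since $c$ is not parallel to $w$, we have $H^kg\notin R$. The $k$ linear conditions $H^ju\in R$, $0\le j<k$, have a solution space of dimension at least two. Choose a solution $u$ that is not a multiple of $g$. If $u=\pi(H)g$ with $1\le\deg\pi=i<k$, then $H^{k-i}u\notin R$, a contradiction. So $u\notin K$, and $\mathscr K_k(H,g)+\mathscr K_k(H,u)=R$. The next block space contains $H^kg$ and therefore equals $S$. □

When $q=1$ and $U=\{0\}$, Theorem 1(i) can also be deduced from [5] by applying that result to $H_S$. That argument does not cover finite poles. Constants of Kantorovich type, as in Step 1, also occur in the sharp Lanczos error bounds of Chen and Persson [6]. Those bounds compare the Lanczos error for a fixed matrix function with the best error in the same Krylov space.

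## 3 Comments and conclusions

The monotonicity proved in [5] extends to arbitrary enlargements of any deflated rational Krylov space whose poles avoid the spectrum and the disc $D$. Deflation also removes the underestimation of $\mu_*$ in the hard case noted in [5, §3], provided a leftmost eigenvector is available. If $U$ contains such a vector, the minimizer over the invariant space $U+\mathscr K_m(H,g)$ satisfies (1.2) on all of $\mathbb R^n$. By Theorem 2, the multipliers for $U+\mathscr K_k(H,g)$ then rise monotonically to $\mu_*$ itself.

For methods that factorize a single matrix $C=H+sI\succ0$ with $s\ge0$, the first solve shows which regime applies. By Lemma 1, $s\ge\mu_*$ exactly when $\sigma\|C^{-1}g\|^{p-2}\le s$. In that case Theorem 2 shows that extended and shift-and-invert Krylov multipliers are nondecreasing.

If instead $s<\mu_*$, Lemmas 1 and 4 show that the multipliers $\mu_k$ for $\operatorname{span}\{C^{-1}g,\dots,C^{-k}g\}$ all exceed $s$. For $a>-s$, the condition in Theorem 1(ii) becomes

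$$\mu_k-s\le2k(a+s).$$

Once this test holds, it holds at all later steps by induction. From then on the multipliers are nonincreasing upper bounds for $\mu_*$, complementing the lower bounds from polynomial Krylov spaces.

Theorem 4 has a consequence free of condition numbers when $2<p\le4$, which includes cubic regularization. Here $t\mapsto\sigma t^{(p-2)/2}$ is concave, so (2.10) also holds with multipliers in place of squared norms. Moreover, $\delta_k(\kappa)\le(\kappa-1)/(8k+4)$ and $\kappa-1\le(b-a)/(\mu_R-\mu_S)$. Hence, for all $K=\mathscr K_k(H,g)\subseteq R\subseteq S$, even in the hard case,

$$\mu_R\le\mu_S+\sqrt{\frac{(b-a)(\mu_S-\mu_K)}{8k+4}}.$$

Our results assume exact arithmetic. The enlargement constructed in Theorem 3 need not be the one that a given algorithm takes. The block example in Theorem 4 uses a specially chosen second vector, and so does not show how often a decrease occurs with the random vector used in [4].

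Finally, as in [5, §3], the substitution $x\leftarrow M^{1/2}x$ carries all of the results over to regularization in the norm $\|x\|_M=(x^TMx)^{1/2}$ with $M\succ0$. The spaces are then generated by $M^{-1}H$ and $M^{-1}g$, orthogonality is taken in the $M$-inner product, and $[a,b]$ contains the eigenvalues of $M^{-1}H$.
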